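\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Error Bounds for Counting Graphlets\\ of Size $k$ under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppakitpaisarn, Ponnoprat, Hirankarn and Hillebrand showed that a non-interactive, edge-locally private algorithm can count any graphlet of size $k$ in an $n$-node graph with expected $\ell_2$-error $O(n^{k-1})$, and that this is optimal for cliques. The known proofs of optimality rerun the users' randomizers, recombine the responses, and mount a reconstruction attack. We give a direct proof that examines a single execution. It consists of a summation by parts, an orthogonality check, and the Cauchy--Schwarz inequality. It yields the lower bound $\lfloor n/k\rfloor^{k-1}/(4+4e^{\epsilon})$ for every privacy budget $\epsilon$, and it applies to every graphlet that is not a disjoint union of stars. The same three steps prove their $\Omega(n^{k-1.5})$ bound for interactive algorithms.
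\end{abstract}

\section{INTRODUCTION}

Differential privacy \cite{DMNS} limits what a computation can reveal about one piece of its input. For social networks without a trusted server, a standard version is edge local differential privacy \cite{Qin}. Each user knows only their own neighbors, and randomizes every message so as to hide any single edge.

Counting small subgraphs, or graphlets, is a basic task in this model. For triangles, the best error of a non-interactive algorithm is of order $n^2$ \cite{IMC,ELRS}. Suppakitpaisarn et al.\ extended this to larger graphlets as follows.

\begin{theorem}[\cite{SPHH}]\label{main}
Fix $k\ge3$ and $\epsilon>0$, and consider $\epsilon$-edge locally differentially private algorithms on graphs with $n$ nodes.
\begin{enumerate}
\item[(a)] Every graphlet of size $k$ can be counted non-interactively with expected $\ell_2$-error $O(n^{k-1})$.
\item[(b)] Every non-interactive algorithm for counting $k$-cliques has expected $\ell_2$-error $\Omega(n^{k-1})$ on some graph.
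\item[(c)] Every algorithm for counting $k$-cycles has expected $\ell_2$-error $\Omega(n^{k-1.5})$ on some graph.
\end{enumerate}
\end{theorem}

The difficult part is (b). Its proof in \cite{SPHH} converts a clique counter into a triangle counter and then relies on the reconstruction attack of Eden et al.\ \cite{ELRS}. Part (c) is reduced there to a lower bound for private summation \cite{JMNR}. This paper proves all three parts from the definitions.

\subsection{Our Contributions}

\begin{enumerate}
\item In Section 4, we prove (b) on the same graphs as \cite{SPHH}, with no reduction, no rerunning of randomizers, and no reconstruction. The only preparation is the identity in Lemma~\ref{parts}.
\item Also in Section 4, we show that this proof covers every graphlet other than a disjoint union of stars. In particular, it covers all cycles.
\item In Section 5, we derive (c) from the same identity.
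\end{enumerate}
Section 3 recalls the proof of (a) for completeness. Its algorithm and argument are those of \cite{SPHH}.

The idea is to attach a bounded random variable $\psi_{uv}$ to each pair of nodes $uv$. Whatever the server computes, the inner product of $\psi_{uv}$ with the error is the average number of graphlets through $uv$, which is of order $n^{k-2}$. So $N$ orthogonal variables of this kind force an error of order $\sqrt N\,n^{k-2}$. Disjoint pairs always give orthogonal variables, which allows $N=\Theta(n)$. Without interaction, random signs make overlapping pairs orthogonal too, which allows $N=\Theta(n^2)$. Table~\ref{tab} compares this proof with the earlier ones.

\begin{table}[h]
\centering
\begin{tabular}{|p{0.24\linewidth}|p{0.68\linewidth}|}
\hline
\textbf{Proof of (b)} & \textbf{Steps}\\ \hline
\cite{SPHH}, using \cite{ELRS} & Reduction to triangles; mix-and-match simulation and privacy composition; conversion of signed queries to $0/1$ queries; anti-concentration of random queries; decoding; impossibility of private reconstruction\\ \hline
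The same, with the attack of \cite{Had} & As above, with anti-concentration and decoding replaced by Hadamard inversion and rounding\\ \hline
Section 4 & Summation by parts; orthogonality; Cauchy--Schwarz\\ \hline
\end{tabular}
\caption{Proofs of the non-interactive lower bound}
\label{tab}
\end{table}

\subsection{Related Works}

Eden et al.\ \cite{ELRS} introduced the gadget of Section 4 for $k=3$, together with the mix-and-match technique. They run each randomizer on two adjacency lists and recombine the responses to answer many queries about a secret matrix, which they then reconstruct. Their theorem is stated for small $\epsilon$. It also covers approximate privacy and accuracy with constant probability, which neither Theorem~\ref{main} nor this paper addresses.

The simplest earlier route to (b) that we know of comes from Raskhodnikova, Sivakumar, Wagaman and Zavyalov \cite{Had}. In work on graph streams, they replace the random queries of \cite{ELRS} by outer products of rows of Hadamard matrices, and they note that this would simplify \cite{ELRS,SPHH}. That change shortens the attack, but the simulation that feeds it is still needed. We also use the orthogonality of products of signs, but we need neither the attack nor the simulation.

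Mix-and-match also underlies the lower bounds for local node privacy in \cite{Node}. Chen and Peng \cite{CP} achieve error $O(n^{k-1.5})$ in two rounds and prove a matching lower bound for every graphlet with an edge. Thus Section 5 contributes only a short proof of a known bound.

Our method is a discrete form of the van Trees inequality \cite{GL}, with likelihood ratios in place of derivatives as in the Hammersley--Chapman--Robbins bound \cite{CR}. Related score arguments have been used for private statistical estimation \cite{BCO,CWZ}. The factorization of transcript probabilities over users is a standard tool; see \cite{BNS} for its use in private counting. What we add is the choice of test variables in Section 4, which stay orthogonal even though every edge is seen by two users.

\section{PRELIMINARIES}

\subsection{Notations}

The input is a simple graph $G$ on a set $V$ of $n$ users. User $u$ holds the adjacency list $a_u=(a_{u,v})_{v\in V}\in\{0,1\}^V$. The graphs $G+uv$, $G-uv$ and $G\oplus uv$ are obtained by making the pair $uv$ an edge, making it a non-edge, and flipping it, respectively. Likewise, $a_u\oplus v$ is $a_u$ with bit $v$ flipped.

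For a graphlet $H$ with $k$ nodes, $H(G)$ is the number of copies of $H$ in $G$, that is, of subgraphs isomorphic to $H$, not necessarily induced. We write $\|\xi\|=\sqrt{\E[\xi^2]}$, and call $\xi$ and $\xi'$ orthogonal if $\E[\xi\xi']=0$. The expected $\ell_2$-error of an estimate $F$ on a fixed graph $G$ is $\|H(G)-F\|$.

\subsection{Edge Local Differential Privacy}

\begin{definition}[\cite{Qin,SPHH}]\label{def}
A randomized query $\mathcal R$ has budget $\epsilon$ if $\Pr[\mathcal R(a)\in S]\le e^\epsilon\Pr[\mathcal R(a')\in S]$ for all sets $S$ and all lists $a,a'$ that differ in one bit. An algorithm is $\epsilon$-edge locally differentially private if, in every execution, the budgets of the queries sent to each user sum to at most $\epsilon$. It is non-interactive if each user receives one query, chosen independently of all responses.
\end{definition}

We will bound the mean squared error from below on a random graph whose distribution does not depend on the algorithm. Some graph in the support then has at least that error. For such a bound we may fix the server's coins, including any public ones. The output is then a function $F(Z)$ of the transcript $Z$ of all responses.

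Grouping the responses by user, the probability of a transcript $z$ is
\[
p(z\mid G)=\prod_{u\in V}p_u(z\mid a_u),
\]
where $p_u(z\mid a_u)$ is the product of the probabilities of $u$'s responses to the queries posed along $z$. By Definition~\ref{def}, flipping one bit of $a_u$ changes $p_u$ by a factor of at most $e^\epsilon$. In particular, all graphs have the same possible transcripts, and we consider only those. For a non-interactive algorithm, $p_u(\cdot\mid a_u)$ is simply the distribution of $u$'s single response $Z_u$.

We use the notation of discrete responses. In general, replace the probability of a response by its density with respect to the law of the same query on the all-zero list, and replace sums by integrals. By Definition~\ref{def}, these densities exist and obey the same ratio bounds.

\subsection{Flipping One Pair}

For distinct nodes $u,v$, define the following functions of $(G,z)$:
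\[
\sigma_{uv}=2a_{u,v}-1,\qquad
\rho_{u,v}=\frac{p_u(z\mid a_u\oplus v)}{p_u(z\mid a_u)},\qquad
r_{uv}=\rho_{u,v}\,\rho_{v,u}=\frac{p(z\mid G\oplus uv)}{p(z\mid G)}.
\]
Our test variable is
\[
\psi_{uv}=\sigma_{uv}(1+r_{uv}).
\]
Inside expectations, these functions are evaluated at the random graph $G$ and its transcript $Z$. We have $0<r_{uv}\le e^{2\epsilon}$ and $\E[r_{uv}\mid G]=\sum_z p(z\mid G\oplus uv)=1$. Hence $\E[r_{uv}^2]\le e^{2\epsilon}$, and
\begin{equation}\label{norm}
\|\psi_{uv}\|\le 1+e^\epsilon .
\end{equation}
For a function $g(G,z)$, let $\partial_{uv}g(G,z)=g(G+uv,z)-g(G-uv,z)$. The transcript is held fixed in this difference.

\begin{lemma}[Summation by parts]\label{parts}
If $G$ and $G\oplus uv$ have the same distribution, then $\E[g\,\psi_{uv}]=\E[\partial_{uv}g]$ for every integrable $g(G,Z)$.
\end{lemma}
\begin{proof}
The joint distribution $P$ of $(G,Z)$ satisfies $P(G,z)\,r_{uv}=P(G\oplus uv,z)$. The substitution $G\mapsto G\oplus uv$ reverses $\sigma_{uv}$, so
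\[
\E[\sigma_{uv}\,r_{uv}\,g(G,Z)]=-\E[\sigma_{uv}\,g(G\oplus uv,Z)].
\]
Add $\E[\sigma_{uv}\,g(G,Z)]$ to both sides, and note that $\sigma_{uv}\bigl(g(G,Z)-g(G\oplus uv,Z)\bigr)=\partial_{uv}g$.
\end{proof}

We will apply the lemma to the error $\Delta(G,z)=H(G)-F(z)$. We may assume $\|\Delta\|<\infty$, since otherwise the lower bounds are trivial. As $F$ depends only on $z$, it cancels in the difference:
\begin{equation}\label{diff}
\partial_{uv}\Delta=\text{the number of copies of $H$ in $G+uv$ that use the edge $uv$}.
\end{equation}

\section{THE ALGORITHM}

Each user applies randomized response \cite{War}, flipping every bit of their list independently with probability $1/(1+e^\epsilon)$. This is a single query with budget $\epsilon$. For each pair $uv$, the server takes the bit $\tilde a_{uv}$ reported by the endpoint of smaller index and sets
\[
\hat a_{uv}=\frac{(e^\epsilon+1)\tilde a_{uv}-1}{e^\epsilon-1}.
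\]
It returns $\sum_C\prod_{uv\in E(C)}\hat a_{uv}$, where $C$ ranges over the copies of $H$ in the complete graph on $V$.

\begin{theorem}[Theorem~\ref{main}(a)]
This estimate has expected $\ell_2$-error $O(n^{k-1})$ on every graph.
\end{theorem}
\begin{proof}
The $\hat a_{uv}$ are independent, have means $a_{u,v}$, and are at most $B=e^\epsilon/(e^\epsilon-1)$ in absolute value. So the estimate has mean $H(G)$. Let $H$ have $\ell$ edges. The products for two copies are independent unless the copies share an edge. There are at most $n^k$ copies, and each pair is an edge of at most $2\ell n^{k-2}$ of them. The variance is therefore a sum of at most $2\ell^2n^{2k-2}$ covariances, each at most $B^{2\ell}$.
\end{proof}

\section{LOWER BOUND FOR NON-INTERACTIVE ALGORITHMS}

Let $n\ge k\ge3$ and $m=\lfloor n/k\rfloor$, and fix a non-interactive algorithm for counting $H=K_k$. We draw $G$ uniformly from the gadgets of \cite{SPHH}, as follows.
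\begin{enumerate}
\item Take disjoint sets $U,Y,W_1,\dots,W_{k-2}$ of $m$ nodes each, and let $W=\bigcup_iW_i$. Any remaining nodes are isolated.
\item Join every two nodes that lie in different sets $W_i$.
\item Let the set $X$ of edges between $U$ and $Y$ be uniformly random.
\item Give each $v\in U\cup Y$ an independent fair bit $b_v$, and join $v$ to all of $W$ if $b_v=1$.
\end{enumerate}
Put $s_v=2b_v-1$. For $u\in U$ and $y\in Y$, define
\[
\varphi_{uy}=s_us_y\psi_{uy}.
\]
We show that each of these $m^2$ variables is correlated with the error, and that they are orthogonal.

\begin{lemma}\label{corr}
$\E[\Delta\,\varphi_{uy}]=m^{k-2}/4$.
\end{lemma}
\begin{proof}
A $k$-clique has one node in each of the $k$ sets, so \eqref{diff} gives $\partial_{uy}\Delta=m^{k-2}b_ub_y$. The signs $s_u,s_y$ are functions of $G$ that do not change when $uy$ is flipped. Lemma~\ref{parts} with $g=s_us_y\Delta$ gives
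\[
\E[\Delta\,\varphi_{uy}]=\E[s_us_y\,\partial_{uy}\Delta]=m^{k-2}\Pr[b_u=b_y=1]=m^{k-2}/4.\qedhere
\]
\end{proof}

The next lemma is the only step that uses non-interactivity.

\begin{lemma}\label{orth}
The variables $\varphi_{uy}$ are pairwise orthogonal.
\end{lemma}
\begin{proof}
Condition on $X$, which fixes every $\sigma_{uy}$. The list of $v\in U\cup Y$ now depends only on $b_v$, and $Z_v$ is the response to a fixed query on that list. So the variables $\xi_v=(b_v,Z_v)$, for $v\in U\cup Y$, are independent. The ratio $\rho_{u,y}$ is a function of $\xi_u$, and $\rho_{y,u}$ is a function of $\xi_y$. Hence
\[
\varphi_{uy}=\sigma_{uy}\bigl(s_u\cdot s_y+s_u\rho_{u,y}\cdot s_y\rho_{y,u}\bigr)
\]
depends only on $\xi_u$ and $\xi_y$.

For either value of $b_u$, the mean of $\rho_{u,y}$ is $\sum_{z_u}p_u(z_u\mid a_u\oplus y)=1$. So both $s_u$ and $s_u\rho_{u,y}$ have mean zero, and averaging $\varphi_{uy}$ over $\xi_u$ alone gives zero. The same holds for $\xi_y$. If $u'y'\ne uy$, then $\varphi_{u'y'}$ omits at least one of $\xi_u,\xi_y$. Averaging over that variable first gives $\E[\varphi_{uy}\varphi_{u'y'}]=0$.
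\end{proof}

\begin{theorem}[Theorem~\ref{main}(b)]\label{nonint}
For every $\epsilon>0$, every non-interactive $\epsilon$-edge locally differentially private algorithm for counting $K_k$ has expected $\ell_2$-error at least
\[
\frac{\lfloor n/k\rfloor^{k-1}}{4(1+e^\epsilon)}
\]
on one of the graphs above.
\end{theorem}
\begin{proof}
Let $\Phi=\sum_{u\in U,\,y\in Y}\varphi_{uy}$. By Lemma~\ref{orth} and \eqref{norm}, $\|\Phi\|\le m(1+e^\epsilon)$. By Lemma~\ref{corr} and the Cauchy--Schwarz inequality,
\[
m^k/4=\E[\Delta\,\Phi]\le\|\Delta\|\cdot m(1+e^\epsilon).\qedhere
\]
\end{proof}

This completes the proof of (b). The graphlet entered only through Lemma~\ref{corr}, which gives the following extension. We count an isolated node as a star.

\begin{corollary}
Theorem~\ref{nonint} holds for every graphlet $H$ of size $k$ that is not a disjoint union of stars.
\end{corollary}
\begin{proof}
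It suffices to show $\E[s_us_y\,\partial_{uy}\Delta]\ge m^{k-2}/4$. Fix $X$. By \eqref{diff}, $\partial_{uy}\Delta$ is a sum of monomials $\prod_{v\in S}b_v$, one for each copy through $uy$ that is present in $G+uy$ when all bits are $1$. Here $S$ is the set of nodes of $U\cup Y$ that the copy joins to $W$. The mean of $s_us_y\prod_{v\in S}b_v$ is $2^{-|S|}$ if $u,y\in S$, and is zero otherwise.

By assumption, $H$ has an edge whose endpoints both have degree at least two. Place this edge on $uy$, and place the other nodes of $H$ one in each $W_i$. This gives $m^{k-2}$ copies with $S=\{u,y\}$, each contributing $1/4$.
\end{proof}

Some condition on $H$ is necessary. The number of $k$-node stars is a sum of functions of single degrees, and it can be estimated non-interactively with error $O(n^{k-1.5})$ \cite{IMC}.

\section{LOWER BOUND FOR ANY ALGORITHM}

We now allow interaction, and again use the graphs of \cite{SPHH}. Let $m=\lfloor n/2\rfloor$, and fix disjoint pairs $u_1v_1,\dots,u_mv_m$. Each of these pairs is an edge of $G$ independently with probability $1/2$, and all other pairs are edges. Write $\psi_i$ and $\partial_i$ for $\psi_{u_iv_i}$ and $\partial_{u_iv_i}$.

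\begin{theorem}[Theorem~\ref{main}(c)]
Let $H$ be the $k$-cycle, or any other graphlet of size $k$ with an edge. Every $\epsilon$-edge locally differentially private algorithm for counting $H$ has expected $\ell_2$-error at least
\[
\frac{\sqrt m}{1+e^\epsilon}\binom{m-1}{k-2}=\Omega(n^{k-1.5})
\]
on one of these graphs.
\end{theorem}
\begin{proof}
The nodes $u_i,v_i$, together with any $k-2$ nodes $u_j$ with $j\neq i$, form a clique in $G+u_iv_i$. Each such clique contains a copy of $H$ through $u_iv_i$. By Lemma~\ref{parts} and \eqref{diff},
\[
\E[\Delta\,\psi_i]=\E[\partial_i\Delta]\ge\binom{m-1}{k-2}.
\]
For a fixed transcript, $\psi_j$ depends on $G$ only through the lists of $u_j$ and $v_j$. These do not change when $u_iv_i$ is flipped, for $i\ne j$. So Lemma~\ref{parts} also gives $\E[\psi_j\psi_i]=\E[\partial_i\psi_j]=0$. By the Cauchy--Schwarz inequality and \eqref{norm},
\[
m\binom{m-1}{k-2}\le\E\Bigl[\Delta\sum_i\psi_i\Bigr]\le\|\Delta\|\cdot\sqrt m\,(1+e^\epsilon).\qedhere
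\]
\end{proof}

\section{CONCLUSION AND FUTURE WORKS}

Both lower bounds of \cite{SPHH} follow from one identity. The factor $\sqrt n$ between them reflects the number of orthogonal test variables, which is of order $n^2$ without interaction and of order $n$ with it.

As in \cite{SPHH}, we treat $\epsilon$ as a constant, and our lower bounds stay bounded as $\epsilon\to0$. The proof also uses bounded likelihood ratios, so it is limited to pure privacy. It would be useful to find equally short arguments for the optimal dependence on $\epsilon$ and for approximate privacy.

\begin{thebibliography}{99}

\bibitem{BCO} L.~P. Barnes, W.-N. Chen, and A.~\"Ozg\"ur. Fisher information under local differential privacy. \emph{IEEE Journal on Selected Areas in Information Theory}, 2020.

\bibitem{BNS} M.~Bun, J.~Nelson, and U.~Stemmer. Heavy hitters and the structure of local privacy. \emph{PODS}, 2018. arXiv:1711.04740.

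\bibitem{CWZ} T.~T. Cai, Y.~Wang, and L.~Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.

\bibitem{CR} D.~G. Chapman and H.~Robbins. Minimum variance estimation without regularity assumptions. \emph{Annals of Mathematical Statistics}, 22, 1951.

\bibitem{CP} X.~Chen and P.~Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem{ELRS} T.~Eden, Q.~C. Liu, S.~Raskhodnikova, and A.~Smith. Triangle counting with local edge differential privacy. \emph{ICALP}, 2023. arXiv:2305.02263.

\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem{IMC} J.~Imola, T.~Murakami, and K.~Chaudhuri. Locally differentially private analysis of graph statistics. \emph{USENIX Security}, 2021. arXiv:2010.08688.

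\bibitem{JMNR} M.~Joseph, J.~Mao, S.~Neel, and A.~Roth. The role of interactivity in local differential privacy. \emph{FOCS}, 2019. arXiv:1904.03564.

\bibitem{Qin} Z.~Qin, T.~Yu, Y.~Yang, I.~Khalil, X.~Xiao, and K.~Ren. Generating synthetic decentralized social graphs with local differential privacy. \emph{CCS}, 2017.

\bibitem{Had} S.~Raskhodnikova, S.~Sivakumar, C.~Wagaman, and A.~Zavyalov. Optimal edge-differentially private triangle counting in fully dynamic graph streams. arXiv:2612.25823, 2026.

\bibitem{Node} S.~Raskhodnikova, A.~Smith, C.~Wagaman, and A.~Zavyalov. Subgraph counting with local node differential privacy. arXiv:2610.22278, 2026.

\bibitem{SPHH} V.~Suppakitpaisarn, D.~Ponnoprat, N.~Hirankarn, and Q.~Hillebrand. Counting graphlets of size $k$ under local differential privacy. \emph{AISTATS}, 2025. arXiv:2505.12954.

\bibitem{War} S.~L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. \emph{Journal of the American Statistical Association}, 60, 1965.

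\end{thebibliography}
\end{document}
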